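\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\title[A short proof for optimal bathymetries]{A short proof of existence and finite element convergence for optimal bathymetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cocquet, Riffo and Salomon showed that a bathymetry optimization problem constrained by a heterogeneous Helmholtz equation has a solution of bounded variation, and that its finite element optima accumulate at continuous ones. We give a short proof of this result. The state equation is written as an equation of the second kind, whose operator converges in norm when the bathymetry converges in $L^1$ and the mesh size tends to zero. Continuity of the control-to-state mapping and finite element convergence then follow together from the continuity of inversion. The underlying uniqueness theorem is proved as well, by an elementary argument. As complements, we obtain the stability estimate with no bound on the variation, and we show that the variant of the convergence theorem for piecewise constant controls needs a correction.
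\end{abstract}

\maketitle

\section{Introduction}

Long water waves of small amplitude and fixed frequency satisfy a Helmholtz equation whose principal coefficient is the depth. Designing a seabed, or recovering it from observed waves, is therefore an optimization problem for the coefficient of a non-coercive equation. The coefficient may jump, so it is natural to seek it among functions of bounded variation. Minimizing sequences then converge in $L^1$ but not uniformly, and the corresponding differential operators need not converge in norm.

For coercive equations, this setting was studied by Chen and Zou \cite{CZ}. Haslinger and M\"akinen \cite{HM} treated a Helmholtz equation with the control in the term of order zero. The case of the principal coefficient is due to Cocquet, Riffo and Salomon \cite{CRS}. Their main result is that optimal bathymetries exist \cite[Theorems 7 and 8]{CRS} and that piecewise affine discrete optima accumulate at continuous ones \cite[Theorem 14]{CRS}. More recently, Di Donato and Rondi \cite{DR} proved H\"older dependence on the coefficients for scattering in the whole space, and used it to analyze an inverse problem with discretized coefficients.

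The proof in \cite{CRS} rests on five statements about the state equation (Theorems 3, 6, 12, 13 and Lemma 1 there). A stability estimate is obtained by contradiction. A second compactness argument gives weak continuity of the state, and convergence of energies makes it strong. Discrete states are then handled with a quoted quasi-optimality theorem, based on the duality argument of Schatz \cite{Schatz,SW}, whose hypothesis has to be checked on the adjoint problem. Uniqueness of the state is quoted from \cite{GS}. It comes from Alessandrini's unique continuation theorem \cite{Al12}, and thus from the Bers--Nirenberg representation by quasiconformal mappings.

In this paper, those five statements are replaced by Theorem \ref{thm:state}, which has a direct proof of half a page. We invert only the coercive part of the equation. Its inverses converge pointwise, and they act on a remainder that is compact and independent of the bathymetry. This restores convergence in norm. The proof involves no weak limit of states and no adjoint problem, and it treats continuous and discrete states at once. The principle is classical in the approximation of integral equations \cite{Anselone,Kress}; the point here is to apply it to the coefficient and the mesh simultaneously. The main result of \cite{CRS} then follows, under the same or weaker assumptions, by the usual direct method (Theorems \ref{thm:existence} and \ref{thm:convergence}). We also prove the uniqueness statement, so that only textbook results are quoted.

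Two further statements of \cite{CRS} are examined separately, since the main result does not need them. The version of the convergence theorem for piecewise constant controls with bounded total variation \cite[Theorem 15]{CRS} fails as stated. We give a counterexample, and Theorem \ref{thm:convergence} contains a corrected version. The stability estimate \cite[Theorem 3]{CRS} is stated for all admissible bathymetries, whereas its proof assumes a bound on their variation. We prove it without that bound.

Section \ref{sec:setting} sets up the problem. Section \ref{sec:state} deals with the control-to-state mapping and the existence of an optimal solution, and Section \ref{sec:discrete} with the convergence of discrete optima. Section \ref{sec:stability} contains the uniform stability estimate. Uniqueness is proved in the Appendix.

\section{Setting of the optimization problem}\label{sec:setting}

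\subsection{Weak formulation and uniqueness}

Let $\Omega\subset\R^2$ be a bounded Lipschitz open set. Fix $k_0>0$, $\alpha>0$ and $\Lambda\geq\alpha-1$, put $\gamma=1+\Lambda$, and let
\[
Q=\{q\in L^\infty(\Omega;\R)\ |\ \alpha\leq 1+q\leq\gamma\ \text{a.e.}\}.
\]
We equip $H=H^1(\Omega;\C)$ with the norm $\norm{u}^2=k_0^2\norm{u}_{L^2}^2+\alpha\norm{\nabla u}_{L^2}^2$ and write $H'$ for its antidual. Given an incident wave $\psi_{\rm in}\in H$ and a source $g\in H^{-1/2}(\partial\Omega)$, set
\begin{align*}
a(q;u,\phi)&=\int_\Omega\big((1+q)\nabla u\cdot\nabla\overline\phi-k_0^2u\overline\phi\big)-\ii k_0\int_{\partial\Omega}u\overline\phi,\\
b(q;\phi)&=-\int_\Omega q\nabla\psi_{\rm in}\cdot\nabla\overline\phi+\langle g,\overline\phi\rangle .
\end{align*}

Whenever finite elements are involved, $\Omega$ is covered exactly by a shape-regular family of triangulations $\mathcal T_h$ of mesh size $h>0$. Let $\V_h\subset H$ be the space of continuous piecewise affine functions and $I_h$ the nodal interpolation operator. Since $C^\infty(\overline\Omega)$ is dense in $H$, we have $\operatorname{dist}(u,\V_h)\to0$ as $h\to0$ for every $u\in H$. We also put $\V_0=H$. The continuous ($h=0$) and discrete ($h>0$) state equations are then
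\begin{equation}\label{eq:state}
\psi\in\V_h,\qquad a(q;\psi,\phi)=b(q;\phi)\quad\forall\phi\in\V_h.
\end{equation}
When there is exactly one solution we denote it by $\psi_h(q)$, or by $\psi(q)$ if $h=0$.

The next lemma is a special case of \cite[Theorem 1.1]{Al12}. An elementary proof is given in the Appendix.

\begin{lemma}\label{lem:uniqueness}
Let $A$ be a measurable field of real symmetric matrices on $\Omega$ with eigenvalues in $[\alpha,\gamma]$. If $u\in H^1_0(\Omega)$ satisfies
\[
\int_\Omega A\nabla u\cdot\nabla\overline\phi=k_0^2\int_\Omega u\overline\phi\qquad\forall\phi\in H^1(\Omega),
\]
then $u=0$.
\end{lemma}

If $a(q;u,\cdot)=0$ on $H$, then $k_0\norm{u}^2_{L^2(\partial\Omega)}=-\im a(q;u,u)=0$, so the lemma applies with $A=(1+q)I$. Hence, for every $q\in Q$,
\begin{equation}\label{eq:injective}
a(q;u,\cdot)=0\ \text{on }H\quad\Longrightarrow\quad u=0.
\end{equation}

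\subsection{Continuous and discrete optimization problems}

We use the following facts from \cite[Section 3.1]{AFP}. A sequence converges weakly$^*$ in $BV(\Omega)$ if and only if it is bounded in $BV(\Omega)$ and converges in $L^1(\Omega)$. Every bounded sequence has such a subsequence. The variation $|Dq|(\Omega)$ is lower semicontinuous in $L^1(\Omega)$. Finally, say that $p_j\to q$ \emph{strictly} if $p_j\to q$ in $L^1(\Omega)$ and $|Dp_j|(\Omega)\to|Dq|(\Omega)$. This convergence is metrizable, and every $q\in BV(\Omega)$ is a strict limit of functions in $C^\infty(\Omega)\cap W^{1,1}(\Omega)$. These can be taken in $C^\infty(\overline\Omega)$, which is dense in $W^{1,1}(\Omega)$.

For $\kappa\in[0,\infty]$ and $\beta\geq0$, the admissible set and the cost are
\[
U=\{q\in Q\cap BV(\Omega)\ |\ |Dq|(\Omega)\leq\kappa\},\qquad
J(q,\psi)=J_0(q,\psi)+\beta|Dq|(\Omega),
\]
where $J_0:U\times H\to\R$. In the notation of \cite{CRS}, $U$ is $U_\Lambda$ if $\kappa=\infty$ and $U_{\Lambda,\kappa}$ otherwise. We consider the following assumptions.
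\begin{itemize}
\item[(A1)] $\beta>0$ or $\kappa<\infty$.
\item[(A2)] $J_0$ is bounded from below.
\item[(A3)] $J_0$ is sequentially lower semicontinuous for the (weak$^*$, strong) convergence of $BV(\Omega)\times H$.
\item[(A4)] $J_0$ is sequentially continuous for the same convergence.
\end{itemize}
Assumption (A3) is implied by its counterpart in \cite{CRS}, which uses the weak topology of $H$. Under (A1) and (A2), any sequence $(q_n,u_n)$ in $U\times H$ satisfies
\begin{equation}\label{eq:bounded}
\sup_nJ(q_n,u_n)<\infty\quad\Longrightarrow\quad(q_n)\ \text{is bounded in }BV(\Omega).
\end{equation}
Moreover, weak$^*$ limits of sequences in $U$ belong to $U$.

The continuous problem is
\begin{equation}\label{eq:P}
\text{minimize }J(q,\psi)\ \text{over }q\in U\text{ and }\psi\text{ solving \eqref{eq:state} with }h=0.
\end{equation}
For $h>0$ and $\ell\in\{0,1\}$, let $\mathcal K_{h,\ell}$ be the space of real, possibly discontinuous, piecewise polynomials of degree at most $\ell$ on $\mathcal T_h$. With $U_h=U\cap\mathcal K_{h,\ell}$, the discrete problem is
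\begin{equation}\label{eq:Ph}
\text{minimize }J(q,\psi)\ \text{over }q\in U_h\text{ and }\psi\text{ solving \eqref{eq:state}}.
\end{equation}

\section{Control-to-state mapping and existence result}\label{sec:state}

\subsection{Continuity with respect to the bathymetry and the mesh}

The following theorem contains \cite[Theorem 6]{CRS} (take $h_n=0$) and \cite[Theorem 13]{CRS} (take $h_n>0$).

\begin{theorem}\label{thm:state}
For every $q\in Q$, the state $\psi(q)$ is well defined. Let $q_n\in Q$ and $h_n\geq0$ be such that $q_n\to q$ in $L^1(\Omega)$ and $h_n\to0$. Then $\psi_{h_n}(q_n)$ is well defined for large $n$, and
\[
\psi_{h_n}(q_n)\to\psi(q)\quad\text{strongly in }H.
\]
\end{theorem}

\begin{proof}
Define $M:H\to H'$ by $(Mu)(\phi)=2k_0^2\int_\Omega u\overline\phi$. It is compact by Rellich's theorem. The form $c(p;u,\phi)=a(p;u,\phi)+(Mu)(\phi)$ satisfies
\begin{equation}\label{eq:coercive}
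\re c(p;u,u)\geq\norm{u}^2,\qquad|c(p;u,\phi)|\leq C_0\norm{u}\norm{\phi},
\end{equation}
with $C_0$ independent of $p\in Q$. By the Lax--Milgram lemma, the equation
\[
c(p;G_h(p)F,\phi)=F(\phi)\quad\forall\phi\in\V_h
\]
defines an operator $G_h(p):H'\to\V_h\subset H$ of norm at most $1$. For $\psi\in H$, Problem \eqref{eq:state} is equivalent to
\begin{equation}\label{eq:second-kind}
\big(I-G_h(q)M\big)\psi=G_h(q)\,b(q;\cdot).
\end{equation}
Write $G=G_0(q)$ and $G_n=G_{h_n}(q_n)$. The operator $I-GM$ is injective by \eqref{eq:injective}, hence invertible on $H$ by the Fredholm alternative. So $\psi(q)$ is well defined.

Dominated convergence, for which convergence in measure suffices, gives
\begin{equation}\label{eq:dominated}
\norm{(q_n-q)\nabla u}_{L^2}\to0\qquad\forall u\in H.
\end{equation}
In particular $b(q_n;\cdot)\to b(q;\cdot)$ in $H'$. Next, C\'ea's argument shows that $G_nF\to GF$ for each $F\in H'$. Indeed, let $u=GF$, choose $v_n\in\V_{h_n}$ with $v_n\to u$, and put $e_n=G_nF-v_n\in\V_{h_n}$. Since $c(q_n;G_nF,e_n)=F(e_n)=c(q;u,e_n)$, we have
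\[
c(q_n;e_n,e_n)=c(q_n;u-v_n,e_n)+\int_\Omega(q-q_n)\nabla u\cdot\nabla\overline{e_n}.
\]
By \eqref{eq:coercive} and \eqref{eq:dominated},
\[
\norm{e_n}\leq C_0\norm{u-v_n}+\alpha^{-1/2}\norm{(q-q_n)\nabla u}_{L^2}\to0.
\]

Because $\norm{G_n}\leq1$, the convergence $G_n\to G$ is uniform on compact subsets of $H'$. As $M$ is compact, $G_nM\to GM$ \emph{in operator norm}. Invertible operators form an open set on which inversion is continuous. Thus $I-G_nM$ is invertible for large $n$, and
\[
\psi_{h_n}(q_n)=(I-G_nM)^{-1}G_nb(q_n;\cdot)\to(I-GM)^{-1}Gb(q;\cdot)=\psi(q).\qedhere
\]
\end{proof}

\begin{rem}\label{rem:stability}
The proof shows that $q\mapsto\norm{(I-G_0(q)M)^{-1}}$ is continuous on $Q$ for the $L^1$ distance. It is therefore bounded on subsets of $Q$ that are bounded in $BV(\Omega)$. On such a set, the identity $u=(I-G_0(q)M)^{-1}G_0(q)a(q;u,\cdot)$ gives $\norm{u}\leq C\norm{a(q;u,\cdot)}_{H'}$ with $C$ independent of $q$. This is the estimate established by the proof of \cite[Theorem 3]{CRS}.
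\end{rem}

\subsection{Existence of an optimal solution}

We can now prove \cite[Theorems 7 and 8]{CRS}. Let $\widetilde J(q)=J(q,\psi(q))$ be the reduced cost.

\begin{theorem}\label{thm:existence}
Under {\rm(A1)--(A3)}, Problem \eqref{eq:P} has an optimal solution.
\end{theorem}

\begin{proof}
The set $U$ contains the constant $\Lambda$, so it is not empty. By \eqref{eq:bounded}, there is a minimizing sequence $(q_n)$ converging weakly$^*$ to some $q^*\in U$. Theorem \ref{thm:state} gives $\psi(q_n)\to\psi(q^*)$ in $H$. By (A3) and the lower semicontinuity of the variation, $\widetilde J(q^*)\leq\liminf\widetilde J(q_n)=\inf_U\widetilde J$.
\end{proof}

The same proof applies to any nonempty weakly$^*$ closed subset of $U$, for instance when $q$ is required to vanish in a fixed neighborhood of $\partial\Omega$.

\section{Convergence of the discrete optimal solutions}\label{sec:discrete}

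In this section, $h$ runs through a sequence of positive numbers tending to $0$, and $0<\kappa\leq\infty$.

\subsection{Case $U_h=U\cap\mathcal K_{h,1}$}

It is enough to compare discrete optima with smooth competitors, thanks to the following standard approximation.

\begin{lemma}\label{lem:smooth}
Every $q\in U$ is a strict limit of elements of
\[
S=\{p\in Q\cap C^\infty(\overline\Omega)\ |\ |Dp|(\Omega)<\kappa\}.
\]
\end{lemma}

\begin{proof}
The functions $(1-t)q+t\Lambda\in U$ tend strictly to $q$ as $t\downarrow0$, so we may assume $|Dq|(\Omega)<\kappa$. Take real $r_j\in C^\infty(\overline\Omega)$ tending strictly to $q$. Let $\theta$ be the projection of $\R$ onto $[\alpha-1,\Lambda]$. Its mollifications $\theta_j$ are smooth and $1$-Lipschitz, take values in this interval, and tend uniformly to $\theta$. Then $p_j=\theta_j\circ r_j\in Q\cap C^\infty(\overline\Omega)$ satisfies
\[
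|p_j-q|\leq\norm{\theta_j-\theta}_{L^\infty}+|r_j-q|,\qquad|\nabla p_j|\leq|\nabla r_j|.
\]
By lower semicontinuity of the variation, $p_j\to q$ strictly. In particular $p_j\in S$ for large $j$.
\end{proof}

For $\kappa=\infty$, the next theorem gives \cite[Theorem 14]{CRS}.

\begin{theorem}\label{thm:convergence}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}. Let $(q_h^*,\psi_h^*)$ be optimal pairs for \eqref{eq:Ph} with $U_h=U\cap\mathcal K_{h,1}$. Then $(q_h^*)$ is bounded in $BV(\Omega)$, and so has weakly$^*$ convergent subsequences. The limit $q^*$ of any such subsequence minimizes $\widetilde J$ over $U$. Along this subsequence, $\psi_h^*$ and $\psi(q_h^*)$ both converge strongly in $H$ to $\psi(q^*)$, and $J(q_h^*,\psi_h^*)\to\widetilde J(q^*)$.
\end{theorem}

\begin{proof}
Put $m_h=J(q_h^*,\psi_h^*)$ and $m=\inf_U\widetilde J$. By Theorem \ref{thm:state} and (A4), $\widetilde J$ is continuous for strict convergence. Lemma \ref{lem:smooth} therefore gives $m=\inf_S\widetilde J$.

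Let $p\in S$. Its interpolant $I_hp$ belongs to $Q$ and tends to $p$ in $W^{1,1}(\Omega)$. Hence $I_hp\in U_h$ for small $h$, and Theorem \ref{thm:state} and (A4) yield
\[
m_h\leq J\big(I_hp,\psi_h(I_hp)\big)\to\widetilde J(p).
\]
Thus $\limsup m_h\leq m$, and $(q_h^*)$ is bounded in $BV(\Omega)$ by \eqref{eq:bounded}.

Along a subsequence with weak$^*$ limit $q^*\in U$, Theorem \ref{thm:state} gives the convergence of $\psi_h^*$ and of $\psi(q_h^*)$ to $\psi(q^*)$. By (A4) and the lower semicontinuity of the variation,
\[
m\leq\widetilde J(q^*)\leq\liminf m_h\leq\limsup m_h\leq m.\qedhere
\]
\end{proof}

This completes the proof of the main result of \cite{CRS}. The passage to subsequences, which is implicit there, cannot be avoided: if $J_0=0$, every admissible constant is optimal.

\subsection{Case $U_h=U\cap\mathcal K_{h,0}$}\label{sub:constant}

For $\beta=0$ and $\kappa<\infty$, it is stated in \cite[Theorem 15]{CRS} that accumulation points of piecewise constant discrete optima are also optimal. However, piecewise constant functions on prescribed meshes do not in general approximate the total variation; see \cite{CKP,Bartels} and the discussion in \cite{CIW}. This known obstruction gives a counterexample.

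Take $\Omega=(0,1)^2$, $\alpha=1$, $\Lambda=2$, $\kappa=\sqrt2$ and
\[
\widehat q(x)=x_1+x_2,\qquad J(q,\psi)=\norm{q-\widehat q}_{L^1}.
\]
All the hypotheses of \cite[Theorem 15]{CRS} hold, and $\widehat q\in U$ is the only optimal control. Let $\mathcal T_h$ be a uniform grid of squares, each cut along its diagonal of direction $(1,1)$. Discrete optimal pairs exist for small $h$, by Remark \ref{rem:discrete} below.

Every unit normal $\nu$ to an edge satisfies $|\nu_1+\nu_2|\leq1$. For $p\in U_h$, the measure $Dp$ is carried by the edges and is normal to them. So $(\partial_1+\partial_2)p$ has total variation at most $|Dp|(\Omega)\leq\sqrt2$, that is,
\[
\Big|\int_\Omega p\,(\partial_1+\partial_2)\varphi\Big|\leq\sqrt2\qquad\text{for all }\varphi\in C_c^1(\Omega)\text{ with }|\varphi|\leq1.
\]
This inequality passes to $L^1$ limits. For $p=\widehat q$, its left-hand side is $2|\int_\Omega\varphi|$, which can be arbitrarily close to $2$. Hence no accumulation point of the discrete optima is optimal. By Theorem \ref{thm:convergence}, optimality over $U$ is recovered when $\mathcal K_{h,0}$ is replaced by $\mathcal K_{h,1}$.

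\section{Stability without a bound on the variation}\label{sec:stability}

We now extend Remark \ref{rem:stability} to all of $Q$, which gives \cite[Theorem 3]{CRS} in its stated generality. The proofs of Theorems \ref{thm:state}, \ref{thm:existence} and \ref{thm:convergence} do not use this section. Since $Q$ is not compact in $L^1$ when $\alpha<\gamma$, we pass to the limit in the flux instead of the coefficient. This is the div--curl argument of Murat and Tartar \cite{Tartar}. It carries over to $\V_h$ by the superapproximation property of Nitsche and Schatz \cite{NS}. A related uniform bound, for a one-parameter family of heterogeneous media, is proved in \cite{CFK}.

\begin{theorem}\label{thm:stability}
There exist $C_{\rm s},h_0>0$ such that, for all $q\in Q$, $0\leq h\leq h_0$ and $u\in\V_h$,
\[
\norm{u}\leq C_{\rm s}\sup_{\phi\in\V_h,\ \norm{\phi}=1}|a(q;u,\phi)|.
\]
In particular $\norm{\psi_h(q)}\leq C_{\rm s}\norm{b(q;\cdot)}_{H'}$. If only $h=0$ is considered, no triangulation is needed and $C_{\rm s}$ depends only on $\Omega$, $k_0$, $\alpha$ and $\Lambda$.
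\end{theorem}

\begin{proof}
Otherwise there are $q_n\in Q$, $h_n\to0$ and $u_n\in\V_{h_n}$ with $\norm{u_n}=1$, such that $a(q_n;u_n,\phi_n)\to0$ for every bounded sequence $\phi_n\in\V_{h_n}$. We may assume that $u_n\to u$ weakly in $H$ and strongly in $L^2(\Omega)$. Take $\phi_n=u_n$. The imaginary part gives $u_n\to0$ in $L^2(\partial\Omega)$, so $u\in H_0^1(\Omega)$. The real part and \eqref{eq:coercive} give $2k_0^2\norm{u}_{L^2}^2\geq1$. After multiplying by $\ii$ if necessary, $v=\re u$ is not zero.

Put $v_n=\re u_n$ and $\sigma_n=(1+q_n)\nabla v_n$. We may assume $\sigma_n\rightharpoonup\sigma$ in $L^2$. For every bounded sequence of real functions $\phi_n\in\V_{h_n}$,
\begin{equation}\label{eq:approximate}
\int_\Omega(\sigma_n\cdot\nabla\phi_n-k_0^2v_n\phi_n)\to0.
\end{equation}
Choosing $\phi_n$ strongly convergent, we obtain
\begin{equation}\label{eq:limit}
\int_\Omega\sigma\cdot\nabla\phi=k_0^2\int_\Omega v\phi\qquad\forall\phi\in H.
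\end{equation}

Let $0\leq\eta\in C_c^\infty(\Omega)$. Then \eqref{eq:approximate} also holds for $\phi_n=\eta v_n$. Indeed, this function is in $\V_{h_n}$ if $h_n=0$. If $h_n>0$, then $v_n$ is affine on each triangle, so
\[
\norm{\eta v_n-I_{h_n}(\eta v_n)}^2\leq Ch_n^2\sum_{T\in\mathcal T_{h_n}}|\eta v_n|^2_{H^2(T)}\leq C_\eta h_n^2\norm{v_n}^2 .
\]
Using \eqref{eq:approximate}, and then \eqref{eq:limit} with $\phi=\eta v$, we get
\[
\lim_n\int_\Omega\eta\,\sigma_n\cdot\nabla v_n
=\int_\Omega(k_0^2\eta v^2-v\,\sigma\cdot\nabla\eta)
=\int_\Omega\eta\,\sigma\cdot\nabla v.
\]
Since $\alpha\leq1+q_n\leq\gamma$, we have
\[
|\sigma_n|^2+\alpha\gamma|\nabla v_n|^2\leq(\alpha+\gamma)\,\sigma_n\cdot\nabla v_n .
\]
Integrate against $\eta$ and use weak lower semicontinuity on the left. As $\eta$ is arbitrary, the same inequality holds a.e.\ for $(\sigma,\nabla v)$. Equivalently,
\[
\big|\sigma-\tfrac{\alpha+\gamma}2\nabla v\big|\leq\tfrac{\gamma-\alpha}2|\nabla v|.
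\]
Identifying $\R^2$ with $\C$, we can thus write $\sigma=A\nabla v$, where $A\xi=\frac{\alpha+\gamma}2\xi+\mu\overline\xi$ and $\mu$ is measurable with $|\mu|\leq\frac{\gamma-\alpha}2$. As a real matrix, $A$ is symmetric with eigenvalues $\frac{\alpha+\gamma}2\pm|\mu|\in[\alpha,\gamma]$. By \eqref{eq:limit} and Lemma \ref{lem:uniqueness}, $v=0$, a contradiction.
\end{proof}

\begin{rem}\label{rem:discrete}
For $0<h\leq h_0$, the discrete state is thus well defined for every $q\in Q$, and \eqref{eq:Ph} coincides with the reduced formulation used in \cite{CRS}. The map $q\mapsto\psi_h(q)$ is continuous on the compact finite-dimensional set $U_h$. Under {\rm(A3)}, Problem \eqref{eq:Ph} therefore has an optimal pair.
\end{rem}

\section*{Appendix: proof of the uniqueness lemma}

Steps 1 and 2 below, which use a positive solution and a stream function, follow Alessandrini \cite{Al98,Al12}. Step 3 replaces the quasiconformal representation by a logarithmic energy estimate, of the kind used for mappings of finite distortion in \cite{VM,OZ}. We need one regularity fact \cite[Theorem 8.15]{GT}: if $O$ is a bounded open set, $A$ is bounded and uniformly elliptic, $v\in H_0^1(O)$ and $\dv(A\nabla v)+k_0^2v\in L^\infty(O)$, then $v$ is bounded.

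\begin{proof}[Proof of Lemma \ref{lem:uniqueness}]
We may assume that $u$ is real. Extend $u$ by $0$ and $A$ by $\alpha I$ outside $\Omega$. Then $u\in H^1(\R^2)$ is a bounded weak solution of
\begin{equation}\label{eq:plane}
\dv(A\nabla u)+k_0^2u=0
\end{equation}
in $\R^2$. By Poincar\'e's inequality, there is $r>0$ such that the form $E(v,\phi)=\int_B(A\nabla v\cdot\nabla\phi-k_0^2v\phi)$ is coercive on $H_0^1(B;\R)$ for every disc $B$ of radius $r$. It suffices to show that $u$ vanishes on such a disc $B$ whenever it vanishes on a smaller disc $B_0\Subset B$. Chains of overlapping discs starting outside $\Omega$ then give $u=0$.

\smallskip
\emph{Step 1: a positive solution.} Let $v\in H_0^1(B)$ satisfy $E(v,\phi)=k_0^2\int_B\phi$ for all $\phi\in H_0^1(B)$. Testing with $v^-=\max(-v,0)$ gives $E(v^-,v^-)\leq0$, so $v\geq0$. Hence $w=1+v$ is a bounded solution of \eqref{eq:plane} in $B$ with $w\geq1$.

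\smallskip
\emph{Step 2: a stream function.} Put $f_1=u/w\in H^1(B)$ and
\[
\tau=w^2A\nabla f_1=wA\nabla u-uA\nabla w.
\]
For $\phi\in C_c^\infty(B)$, test the equation for $u$ with $w\phi$ and the equation for $w$ with $u\phi$, and subtract. Since $A$ is symmetric, this gives $\dv\tau=0$. So $\tau=(\partial_2f_2,-\partial_1f_2)$ for some $f_2\in H^1(B)$. As $\tau=0$ on $B_0$, we can normalize $f_2$ so that $f=(f_1,f_2)$ vanishes on $B_0$. Now $\det Df=\tau\cdot\nabla f_1\geq\alpha|\nabla f_1|^2$ and $|\nabla f_2|\leq\gamma\norm{w}_{L^\infty}^2|\nabla f_1|$. Thus, for some constant $K>0$,
\begin{equation}\label{eq:distortion}
|Df|^2:=|\nabla f_1|^2+|\nabla f_2|^2\leq K\det Df\quad\text{a.e.\ in }B.
\end{equation}

\smallskip
\emph{Step 3: a logarithmic estimate.} Let $X:\R^2\to\R^2$ be smooth, with $X$ and $DX$ bounded. Then, in the sense of distributions,
\begin{equation}\label{eq:jacobian}
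(\dv X)(f)\,\det Df=\dv\big(\adj(Df)\,X(f)\big),
\end{equation}
where $\adj$ denotes the adjugate matrix. For smooth $f$ this is a direct computation. It extends to $f\in H^1$ by approximation in $H^1$ and almost everywhere.

For $0<\varepsilon<1$ and $y\in\R^2$, set
\[
P_\varepsilon(y)=1+\log\frac{1+|y|^2}{\varepsilon+|y|^2}\geq1,\qquad\Phi_\varepsilon=\log P_\varepsilon .
\]
The first and second derivatives of $\Phi_\varepsilon$ are bounded for each $\varepsilon$. Moreover,
\[
\Delta P_\varepsilon=\frac4{(1+|y|^2)^2}-\frac{4\varepsilon}{(\varepsilon+|y|^2)^2}\leq4,
\qquad
|\nabla\Phi_\varepsilon|^2=\frac{\Delta P_\varepsilon}{P_\varepsilon}-\Delta\Phi_\varepsilon\leq4-\Delta\Phi_\varepsilon .
\]
Take a disc $B'$ with $B_0\subset B'\Subset B$, and $0\leq\eta\in C_c^\infty(B)$ equal to $1$ on $B'$. Let $N_\varepsilon<\infty$ be the $L^2(B)$ norm of $\eta\,|(\nabla\Phi_\varepsilon)(f)|\,|Df|$. Apply \eqref{eq:distortion}, and then \eqref{eq:jacobian} with $X=\nabla\Phi_\varepsilon$ tested against $\eta^2$:
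\[
\frac{N_\varepsilon^2}{K}\leq\int_B\eta^2\big(4-(\Delta\Phi_\varepsilon)(f)\big)\det Df
\leq4\int_B\eta^2\det Df+2\norm{\nabla\eta}_{L^2}N_\varepsilon .
\]
So $N_\varepsilon$ is bounded independently of $\varepsilon$.

The functions $g_\varepsilon=\Phi_\varepsilon(0)-\Phi_\varepsilon(f)\in H^1(B)$ vanish on $B_0$ and satisfy $\norm{\nabla g_\varepsilon}_{L^2(B')}\leq N_\varepsilon$. By Poincar\'e's inequality they are bounded in $L^2(B')$. As $\varepsilon\to0$, we have $\Phi_\varepsilon(0)\to\infty$, while $\Phi_\varepsilon(y)$ has a finite limit for each $y\neq0$. Hence $g_\varepsilon\to\infty$ wherever $f\neq0$, and Fatou's lemma gives $f=0$ a.e.\ in $B'$. Since $B'$ is arbitrary, $u=wf_1=0$ in $B$.
\end{proof}

\end{document}
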